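\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,enumitem,upgreek}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\Ball}{\mathrm{B}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Div}{div}

\title[Regularisation bias in proximal MCMC]{Regularisation bias in proximal Markov chain Monte Carlo: which rates are possible}
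\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Proximal Markov chain Monte Carlo methods handle a non-smooth log-concave posterior $\pi\propto\e^{-f-g}$ on $\R^d$ by replacing $g$ with its Moreau-Yosida envelope of parameter $\lambda$. The known bounds on the resulting bias are of order $\lambda$ for Lipschitz $g$ and $\sqrt\lambda$ for constraints, yet Durmus, Moulines and Pereyra observed the order $\lambda^2$ for the Laplace density. This paper determines which orders can occur. We give an exact asymptotic equivalent of the total variation bias for every model in their class, and find that the possible exponents are precisely $[1/2,1]\cup\{2,3,\dots,d+1\}$. The exponent exceeds one if and only if $g$ solves the eikonal equation almost everywhere. It then equals one plus the smallest positive dimension of a subdifferential of $g$, and an explicit non-asymptotic bound holds at that order. We also show that, unless the exponent equals one, no approximation with the same smoothness has a better exponent. The results are applied to $\ell_1$, group-sparse, low-rank and total-variation priors. For isotropic total variation the envelope has first order, whereas smoothing each pixel's term has third order, which is optimal.
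\end{abstract}

\maketitle

\section{Introduction}
Many Bayesian imaging models combine a smooth likelihood with a prior that is log-concave but not differentiable. Optimisation gives point estimates for these models, while credible regions and model comparisons usually require posterior samples. Proximal Markov chain Monte Carlo (MCMC) methods \cite{Per,DMP} obtain such samples by smoothing the model. In the Moreau-Yosida unadjusted Langevin algorithm (MYULA) of Durmus, Moulines and Pereyra \cite{DMP}, the posterior $\pi\propto\e^{-f-g}$ is replaced with $\pi^\lambda\propto\e^{-f-g^\lambda}$, where $g^\lambda$ is the Moreau-Yosida envelope of $g$. A large $\lambda$ makes $\pi^\lambda$ easier to sample, and a small one makes it a better approximation.

The existing theory describes the approximation error through upper bounds. When $g$ is $G$-Lipschitz, \cite[Proposition 1]{DMP} gives
\begin{equation}\label{eq:DMP}
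\tv{\pi^\lambda-\pi}\le\lambda G^2 .
\end{equation}
When $g$ is the indicator of a convex body, the error is $O(\sqrt\lambda)$ \cite{BDMP}. Recent work of Xin and Zhang \cite{XZ1,XZ2} has greatly improved the analysis of the discretisation error of MYULA. For the regularisation error they prove and use a Wasserstein analogue of \eqref{eq:DMP}, again linear in $\lambda$, including for lasso and group-lasso priors.

However, neither of the two examples computed in \cite[Section 3.1]{DMP} has a linear rate. The error is of order $\sqrt\lambda$ for the uniform density and of order $\lambda^2$ for the Laplace density, and the second observation is left unexplained. This raises a question that, to our knowledge, has not been addressed. Which rates are possible, and what property of the model decides the rate? It is also natural to ask whether a different smoothing could do better.

This paper answers both questions under the assumptions of \cite{DMP}, with no further regularity. Every exponent between $1/2$ and $1$ occurs. Above $1$, only the integers $2,\dots,d+1$ occur, so an error that is $o(\lambda)$ is automatically $O(\lambda^2)$. The fast rates arise exactly when $\|\nabla g\|$ is constant, which holds for the $\ell_1$, group and nuclear norms, and they do not depend on the likelihood. Moreover, the exponent $1$ of \eqref{eq:DMP} is the only one that another smoothing can improve.

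Section \ref{sec:model} fixes the notation and the class of models. Section \ref{sec:main} states the exact rates, the non-asymptotic bounds and the optimality results, and relates them to earlier work. Section \ref{sec:ex} treats the usual imaging priors, and Section \ref{sec:conc} concludes. The proofs are in Appendices \ref{app:A}--\ref{app:D}.

\section{Bayesian models and their regularisation}\label{sec:model}
\subsection{Notations and conventions}
We write $\|\cdot\|$ for the Euclidean norm, $\Ball(x,r)$ for a closed ball, $(e_i)$ for the canonical basis, $\Vol$ for Lebesgue measure and $\Hs^j$ for $j$-dimensional Hausdorff measure; $\Hs^0$ is counting measure. A probability measure and its density share the same symbol, and $\mu(h)=\int h\dd\mu$. As in \cite{DMP}, $\tv{\mu-\nu}=\int|\mu-\nu|\dd x$.

All asymptotic statements are for $\lambda\downarrow0$ with the model fixed, and unspecified constants $c,C$ may depend on the model. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u=O(v)$ and $v=O(u)$. The \emph{order} of $u$ is
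\[
\ord(u)=\sup\{a:\ u(\lambda)=O(\lambda^a)\}.
\]
We use repeatedly that an integrable log-concave density is bounded by $C\e^{-c\|x\|}$; see \cite[Appendix A]{DMP}.

\subsection{Log-concave posterior distributions}
Let $\pi(x)=\e^{-U(x)}/Z_0$, where $0<Z_0=\int\e^{-U}\dd x<\infty$. We work under the two assumptions of \cite{DMP}, excluding only the trivial case of a constant $g$.

\begin{assumption}
$U=f+g$ with $f,g$ convex and bounded below. The function $f:\R^d\to\R$ has an $L_f$-Lipschitz gradient. The function $g:\R^d\to(-\infty,+\infty]$ is lower semicontinuous and not constant.
\end{assumption}
\begin{assumption}
Either $\e^{-g}$ is integrable or $g$ is Lipschitz on $\R^d$.
\end{assumption}

Let $\K$ be the interior of $\{g<\infty\}$. Two quantities measure the steepness of $g$:
\[
\bb=\int_{\partial\K}\pi\dd\Hs^{d-1},\qquad \II=\pi(\|\nabla g\|^2)\in[0,\infty].
\]
We call $g$ \emph{eikonal} with slope $G>0$ if it is finite on $\R^d$ and $\|\nabla g\|=G$ almost everywhere. In that case we set
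\[
\Sigma=\{y:\ \dim\partial g(y)\ge1\},\qquad k=\min_{y\in\Sigma}\dim\partial g(y)\in\{1,\dots,d\},
\]
where $\partial g$ is the subdifferential. We will see that $\Sigma$ is not empty.

\subsection{Moreau-Yosida approximations}
For $s>0$ let
\[
g^s(x)=\min_y\{g(y)+\|x-y\|^2/(2s)\},
\]
let $\prox^s_g(x)$ be the minimiser, and put $p_s=\nabla g^s$. The following facts are standard; see \cite[Chapters 12 and 23]{BC} and \cite[Section 3.1]{AGS}. The function $g^s$ is convex and increases to $g$ as $s\downarrow0$. The map $p_s$ is $s^{-1}$-Lipschitz, $x=\prox_g^s(x)+sp_s(x)$, and
\begin{equation}\label{eq:graph}
p\in\partial g(y)\iff p_s(y+sp)=p .
\end{equation}
The norm $\|p_s(x)\|$ is non-increasing in $s$, and $p_s(x)\to\nabla g(x)$ as $s\downarrow0$ wherever $g$ is differentiable. Finally $\partial_sg^s=-\|p_s\|^2/2$, so that
\begin{equation}\label{eq:HJ}
g(x)-g^\lambda(x)=\frac12\int_0^\lambda\|p_s(x)\|^2\dd s .
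\end{equation}
Put $U^\lambda=f+g^\lambda$ and $Z_\lambda=\int\e^{-U^\lambda}\dd x$. By \cite[Proposition 1]{DMP} and monotone convergence, $Z_\lambda$ is finite and tends to $Z_0$. The object of this paper is
\[
\Er(\lambda)=\tv{\pi^\lambda-\pi},\qquad \pi^\lambda=\e^{-U^\lambda}/Z_\lambda .
\]
This is the whole stationary bias of a Metropolis-adjusted chain targeting $\pi^\lambda$. MYULA has in addition a discretisation bias, which we do not study.

\section{Analysis of the Moreau-Yosida regularisation bias}\label{sec:main}
\subsection{Exact rates of convergence}
By \eqref{eq:HJ}, smoothing lowers $g$ by about $\lambda\|\nabla g\|^2/2$. This can fail to produce a linear rate in two ways. The correction may not be integrable, or it may be constant and disappear on normalisation. To describe the first situation, define
\[
\psi(t)=\int_0^t(t-u)\e^{-u^2/2}\dd u,\qquad
\Psi(\lambda)=\pi\big(\psi(\sqrt\lambda\|\nabla g\|)\big)+\sqrt{\uppi\lambda/2}\;\bb ,
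\]
where the upright $\uppi$ is the circle constant. Note that $\psi(t)\le\min(t^2/2,\sqrt{\uppi/2}\,t)$, with equivalence at $0$ and at $\infty$.

\begin{theorem}\label{th:main}
Assume \textbf{H}1 and \textbf{H}2. Exactly one of the following cases holds.
\begin{enumerate}[label=\alph*)]
\item $\bb>0$ or $\II=\infty$. Then $\Er(\lambda)\sim2\Psi(\lambda)$. In particular $\Er(\lambda)/\lambda\to\infty$ and $\Er(\lambda)/\sqrt\lambda\to\sqrt{2\uppi}\,\bb<\infty$.
\item $\bb=0$, $\II<\infty$ and $g$ is not eikonal. Then
\[
\Er(\lambda)/\lambda\to\tfrac12\,\pi\big(\big|\|\nabla g\|^2-\II\big|\big)\in(0,\infty).
\]
\item $g$ is eikonal with slope $G$. Then
\[
\frac{\Er(\lambda)}{\lambda^{k+1}}\to\frac1{k+1}\int_\Sigma\pi(y)\int_{\partial g(y)}(G^2-\|p\|^2)\dd\Hs^k(p)\dd\Hs^{d-k}(y),
\]
and this limit is positive and finite.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app:A} and \ref{app:B}.
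\end{proof}

For the two examples of \cite{DMP} this gives the following.
\begin{enumerate}
\item The Laplace density has $g(x)=|x|$, $\Sigma=\{0\}$ and $k=1$, so $\Er(\lambda)\sim\lambda^2/3$.
\item The uniform density on $[-1,1]$ has $\bb=1$, so $\Er(\lambda)\sim\sqrt{2\uppi\lambda}$.
\end{enumerate}
No structure is assumed on the singular set $\Sigma$, so one might expect fractional orders above one. The theorem rules them out.

\begin{corollary}\label{cor:spec}
As $(f,g)$ ranges over the models on $\R^d$ satisfying \textbf{H}1 and \textbf{H}2, the set of values of $\ord(\Er)$ is exactly
\[
[1/2,1]\cup\{2,3,\dots,d+1\}.
\]
The order is $d+1$ if and only if $g(x)=g(x_0)+G\|x-x_0\|$ for some $x_0\in\R^d$ and $G>0$.
\end{corollary}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\subsection{Non-asymptotic bounds}
For a $G$-Lipschitz function $g$, set
\[
\Lambda=2\big(G+\sqrt{dL_f}\big).
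\]
The next bounds hold for every $\lambda$ and require no strong convexity.

\begin{theorem}\label{th:nonas}
Assume \textbf{H}1 and \textbf{H}2, and let $\lambda>0$.
\begin{enumerate}[label=\alph*)]
\item If $\bb=0$, then $\Er(\lambda)\le\lambda\II$.
\item If $g$ is eikonal with slope $G$, then
\[
\Er(\lambda)\le\frac{\lambda G^2}{k+1}\Big(\frac{\e\lambda G\Lambda}{k}\Big)^k .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

Part a) contains \eqref{eq:DMP}. In part b) the geometry of $\Sigma$ enters only through the integer $k$. The dependence on $k$ is sharp up to a factor $C^k$ with $C$ universal: for $f=0$ and $g=G\|\cdot\|$ we have $k=d$, and Theorem \ref{th:main} gives $\Er(\lambda)\sim2(\lambda G^2)^{k+1}/(k+2)!$.

\subsection{Comparison with all smooth approximations}
Let $\mathcal S_L$ be the set of probability densities $\e^{-V}$ such that $V:\R^d\to\R$ and $V-L\|\cdot\|^2/2$ is concave. This class contains every density whose potential has an $L$-Lipschitz gradient, whether log-concave or not. It also contains every mixture of Gaussians with covariance $L^{-1}\mathrm{Id}$. The smallest error available at the smoothness of $\pi^\lambda$ is
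\[
\Er^\star(\lambda)=\inf\big\{\tv{\mu-\pi}:\ \mu\in\mathcal S_{L_f+1/\lambda}\big\}\le\Er(\lambda).
\]

\begin{theorem}\label{th:opt}
Assume \textbf{H}1 and \textbf{H}2.
\begin{enumerate}[label=\alph*)]
\item If $\ord(\Er)<1$, then $\ord(\Er^\star)=\ord(\Er)$.
\item If $\ord(\Er)>1$, then $\Er^\star(\lambda)\asymp\Er(\lambda)$.
\item If $g$ is $G$-Lipschitz, then $\Er^\star(\lambda)\le\lambda^2G^3\Lambda$ for all $\lambda>0$. This bound is achieved with a convex potential whose gradient is $(L_f+1/\lambda)$-Lipschitz.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:D}.
\end{proof}

In particular, for Lipschitz $g$ the Moreau-Yosida approximation has the optimal rate if and only if $g$ is eikonal.

\subsection{Connections to earlier results}
For $f=0$, the derivative of $Z_\lambda$ at $0$ is a first variation of the mass of a log-concave function. It was studied by Colesanti and Fragal\`a \cite{CF} and computed in full generality by Rotem \cite[Theorem 1.5]{Rot}. Case b) of Theorem \ref{th:main} with $f=0$ follows quickly from Rotem's formula. The main contribution here is in the two other cases, where that derivative is infinite or is cancelled by normalisation. For indicators of convex bodies, Steiner's formula was already used to bound $\Er$ in \cite{BDMP}.

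The change of variables behind case c) is a form of the Steiner formula for Hessian measures, whose link with singular sets is due to Colesanti and Hug \cite{CH}. The rectifiability of singular sets is classical \cite{AAC}, and Lemma \ref{lem:prop} is a result on propagation of singularities in the spirit of \cite{AC}. We prove the versions that we need. Xin and Zhang \cite{XZ1,XZ2} use slice densities, tubes around the singular sets of structured penalties and exponential moments of the score to control the discretisation error. Appendix \ref{app:C} uses related estimates for the regularisation error. The proof of Theorem \ref{th:opt} uses a shift Harnack inequality in the sense of \cite{Wan} for part a), and Gaussian smoothing of the potential \cite{DBW,CDJB} for part c).

\section{Application to imaging priors}\label{sec:ex}
\subsection{Sparsity and low-rank priors}
The following norms, multiplied by any $\beta>0$, are eikonal. The orders hold for every $f$ satisfying \textbf{H}1. The matrix norms are taken on $\R^{m\times n}$ with $2\le m\le n$.
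\begin{center}
\begin{tabular}{lcc}
Norm & $k$ & $\ord(\Er)$\\\hline
$\ell_1$ or $\ell_\infty$ & $1$ & $2$\\
$\ell_1$ on complex coefficients & $2$ & $3$\\
$\ell_1$--$\ell_2$ on a partition with smallest block size $j$ & $j$ & $j+1$\\
spectral & $2$ & $3$\\
nuclear & $n-m+1$ & $n-m+2$
\end{tabular}
\end{center}
The last two rows follow from the subdifferentials computed in \cite{Wat}. That of the nuclear norm has dimension $(m-r)(n-r)$ at a matrix of rank $r$. That of the spectral norm has dimension $t(t+1)/2-1$ at a non-zero matrix whose top singular value has multiplicity $t$.

\subsection{The total-variation prior}
On a periodic $n\times n$ grid with $n\ge4$ and $d=n^2$, isotropic total variation has the form
\begin{equation}\label{eq:an}
g(x)=\beta\sum_{i=1}^N\|B_ix\|,
\end{equation}
where $N=d$ and $B_ix\in\R^2$ contains the two forward differences at pixel $i$. This function is not eikonal. Indeed, take an image $x_{j,l}=u_j$ with $u_{j+1}\ne u_j$ for all $j$. Then $g$ is continuously differentiable near $x$, and $\|\nabla g(x)\|^2$ is $4n\beta^2$ times the number of local extrema of the cyclic sequence $u$. That number can be $2$ or $4$. Hence $\Er(\lambda)\asymp\lambda$ for every likelihood satisfying our assumptions.

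Each term of \eqref{eq:an}, however, is an eikonal function of $B_ix$. This suggests the familiar Huber smoothing \cite{Nes},
\[
\tilde g^\lambda(x)=\sum_{i=1}^N\phi^\lambda(B_ix),\qquad \phi=\beta\|\cdot\|,\qquad \tilde\pi^\lambda\propto\e^{-f-\tilde g^\lambda}.
\]
It is convex and its gradient is explicit. For total variation this gradient is $8/\lambda$-Lipschitz.

\begin{proposition}\label{pr:huber}
Assume \textbf{H}1 with $g$ given by \eqref{eq:an}, where each $B_i$ is a $j\times d$ matrix with $B_iB_i^\top\succeq\mathrm{Id}$. Suppose that $g(v)\le\Gamma\|v\|$ whenever $v$ lies in the row space of some $B_i$. Then for all $\lambda>0$,
\[
\tv{\tilde\pi^\lambda-\pi}\le\frac{N\lambda\beta^2}{j+1}\Big(\frac{2\e\lambda\beta(\Gamma+\sqrt{jL_f})}{j}\Big)^j .
\]
Moreover $\Er^\star(\lambda)\asymp\lambda^{j+1}$, so this order is optimal.
\end{proposition}
\begin{proof}
See Appendices \ref{app:C} and \ref{app:D}.
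\end{proof}

\subsection{Selection of $\lambda$ and of the decomposition}
For $g=\beta\|\cdot\|_1$ we have $\tilde\pi^\lambda=\pi^\lambda$ and $\Gamma=\beta$. For total variation, $g(v)\le4\beta\|v\|_1$ and each row space involves three pixels, so we may take $\Gamma=7\beta$. Proposition \ref{pr:huber} gives, respectively,
\begin{align*}
\tv{\pi^\lambda-\pi}&\le\e\,d\lambda^2\beta^3\big(\beta+\sqrt{L_f}\big),\\
\tv{\tilde\pi^\lambda-\pi}&\le(\e^2/3)\,d\lambda^3\beta^4\big(7\beta+\sqrt{2L_f}\big)^2 .
\end{align*}
For fixed $\beta$ and $L_f$, a regularisation bias $\varepsilon$ is therefore guaranteed with $\lambda$ of order $(\varepsilon/d)^{1/2}$ and $(\varepsilon/d)^{1/3}$. The bound \eqref{eq:DMP} requires the order $\varepsilon/d$ for both priors.

As an illustration, the first experiment of \cite{DMP} has $d=256^2$, $\beta=0.03$ and noise level $\sigma=0.47$. Take a blur of operator norm one, so that $L_f=\sigma^{-2}$, and $\lambda=1/L_f$. The right side of \eqref{eq:DMP} is $8d\beta^2\lambda\approx104$, which is vacuous. The bound above gives $\tv{\tilde\pi^\lambda-\pi}<0.015$, with a gradient Lipschitz constant of $9L_f$ in place of $2L_f$.

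The decomposition $U=f+g$ also affects the order. An elastic-net prior has order $2$ when its quadratic term is assigned to $f$, and order $1$ when that term is assigned to $g$.

\section{Conclusion}\label{sec:conc}
We have determined the exact rate of the Moreau-Yosida regularisation bias for the models of \cite{DMP}. Orders below one are governed by the boundary values of $\pi$ and the tails of $\nabla g$. Orders above one are integers, governed by the dimensions of the subdifferentials of an eikonal function. In both ranges no equally smooth approximation has a better order. How much of the gain from a larger $\lambda$ is retained by a given unadjusted sampler depends on its discretisation error, and is a separate question.

\appendix
\section{Proof of Theorem \ref{th:main}, cases a) and b)}\label{app:A}
We need two lemmas on the normalising constant.

\begin{lemma}\label{lem:Z}
Assume \textbf{H}1 and that $\e^{-g}$ is integrable. Then $\bb+\pi(\|\nabla g\|)<\infty$ and
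$Z_\lambda/Z_0=1+\Psi(\lambda)+O(\lambda)$.
\end{lemma}
\begin{proof}
Add a constant to $g$ so that $\min g=0$, write $g^0=g$, and let $\lambda\le1$.

\emph{Level sets.} For $s\ge0$ and $t>0$, the set $K_{s,t}=\{g^s\le t\}$ is a convex body with non-empty interior. By the definition of $g^s$ and the exponential decay of $\e^{-g}$,
\begin{equation}\label{eq:level}
K_{0,t}\subset K_{s,t}\subset K_{0,t}+\Ball(0,\sqrt{2st}),\qquad K_{0,t}\subset\Ball(0,C(1+t)).
\end{equation}
Surface area is monotone on convex bodies, so the measures
\[
m_s=\int_0^\infty\e^{-t}\,\Hs^{d-1}|_{\partial K_{s,t}}\dd t
\]
are finite. For $s>0$ the coarea formula gives $m_s=\|p_s\|\e^{-g^s}\dd x$. The set $\partial K_{0,t}$ is the disjoint union of $\K\cap\{g=t\}$ and $\partial\K\cap\{g\le t\}$, so
\[
m_0=\mathbf 1_\K\|\nabla g\|\e^{-g}\dd x+\e^{-g}\,\Hs^{d-1}|_{\partial\K}.
\]
Since $\e^{-f}$ is bounded, this proves the first assertion.

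Boundary measures of convex bodies with non-empty interior are weakly continuous for the Hausdorff distance \cite[Section 4.2]{Sch}. By \eqref{eq:level} and dominated convergence in $t$, $m_s\to m_0$ weakly. Put
\[
Q(s)=\int\e^{-g^s}\dd x+m_s(\R^d)=\int_0^\infty\e^{-t}\big\{\Vol(K_{s,t})+\Hs^{d-1}(\partial K_{s,t})\big\}\dd t .
\]
The volume and surface area of $K+\Ball(0,\rho)$ are polynomials in $\rho$ whose coefficients are monotone in the convex body $K$, by Steiner's formula. Hence \eqref{eq:level} gives
\begin{equation}\label{eq:Q}
0\le Q(s)-Q(0)\le C\sqrt s\qquad(0\le s\le1).
\end{equation}

\emph{A differential identity.} By \eqref{eq:graph}, $p_t(x+(t-s)p_s(x))=p_s(x)$ for $s,t>0$. It follows that $(s,x)\mapsto p_s(x)$ is locally Lipschitz and that $\partial_sp_s=-Hp_s$ almost everywhere, where $H=\nabla^2g^s\succeq0$. Write
\[
r=\|p_s\|,\qquad n=p_s/r,\qquad \kappa=(\operatorname{tr}H-\ps{n}{Hn})/r\ge0,
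\]
with $n=0$ and $\kappa=0$ where $r=0$. Let $\Phi(s,r)$ be one of the two smooth functions chosen below, and let $A(s,r)=\int_0^r\rho\,\partial_r\Phi(s,\rho)\dd\rho$. Since $A=O(r^2)$ near $r=0$, the field $An$ is locally Lipschitz in $x$, and almost everywhere
\[
\frac{\mathrm d}{\mathrm ds}\Phi(s,r)=\partial_s\Phi-\partial_rA\,\ps{n}{Hn}=\partial_s\Phi-\Div(An)+A\kappa .
\]
For $h\in\{0,f\}$, integration by parts gives, for almost every $s\in(0,\lambda)$,
\begin{multline}\label{eq:diff}
\frac{\mathrm d}{\mathrm ds}\int\Phi(s,r)\e^{-h-g^s}\dd x\\
=\int\Big\{\partial_s\Phi+\frac{r^2}2\Phi-rA+A\big(\kappa-\ps n{\nabla h}\big)\Big\}\e^{-h-g^s}\dd x .
\end{multline}
All integrands are bounded by a polynomial times $\e^{-c\|x\|}$, locally uniformly in $s\in(0,\lambda)$. This justifies the computation and shows that the differentiated integral is locally Lipschitz in $s$.

\emph{Two choices of $\Phi$.} First take $\Phi=1+r$ and $h=0$. Then $A=r^2/2$, and
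\[
Q'(s)=\frac12\int r^2(1+\kappa)\e^{-g^s}\dd x .
\]
Next let $\varphi=1+\psi$, which satisfies $\varphi=\varphi''+t\varphi'$ and $0\le\varphi'\le\sqrt{\uppi/2}$. Take $h=f$ and $\Phi=\varphi(t)$ with $t=\sqrt{\lambda-s}\,r$, and set
\[
F(s)=\int\varphi\big(\sqrt{\lambda-s}\,\|p_s\|\big)\e^{-f-g^s}\dd x .
\]
Here $A=\{t\varphi(t)-\varphi'(t)\}/(2\sqrt{\lambda-s})$, so the first three terms in \eqref{eq:diff} cancel. Also $0\le A\le\sqrt{\uppi\lambda/2}\,r^2/2$. The function $\e^{-f}(1+\|\nabla f\|)$ is bounded, because
\begin{equation}\label{eq:self}
\|\nabla f\|^2\le2L_f(f-\inf f).
\end{equation}
Therefore $|F'|\le C\sqrt\lambda\,Q'$, and \eqref{eq:Q} gives $|F(\lambda-)-F(0+)|\le C\lambda$.

By dominated convergence $F(\lambda-)=Z_\lambda$. To find $F(0+)$, write $\varphi(t)$ as $\sqrt{\uppi/2}\,t$ plus a bounded continuous function. We use $m_s(\e^{-f})\to m_0(\e^{-f})$ for the first part and dominated convergence for the second. This gives $F(0+)=Z_0(1+\Psi(\lambda))$.
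\end{proof}

\begin{lemma}\label{lem:fisher}
Assume \textbf{H}1, \textbf{H}2, $\bb=0$ and $\II<\infty$. Then $\log(Z_\lambda/Z_0)\le\lambda\II/2$ for all $\lambda>0$.
\end{lemma}
\begin{proof}
The distributional gradient of $\pi$ is $-\pi\nabla U\dd x-\pi\,\mathsf n\,\Hs^{d-1}|_{\partial\K}$, where $\mathsf n$ is the outer normal \cite[Proposition 2.5]{Rot}. Hence $\pi\in W^{1,1}(\R^d)$ and $\nabla\pi/\pi=-\nabla U\in L^2(\pi)$. Both $\pi$ and $\pi^\lambda$ have finite entropy and second moments. Under these conditions, displacement convexity of entropy \cite[Theorem 10.4.6 and Section 10.1.1]{AGS} gives
\[
\pi^\lambda(\log\pi^\lambda)\ge\pi(\log\pi)-\mathbb E\ps{\nabla U(Y)}{X-Y},
\]
where $(Y,X)$ is the optimal coupling of $(\pi,\pi^\lambda)$ for the quadratic cost. Bounding $f$ and $g$ below by their tangent planes at $Y$, and taking the envelope of the second plane, we get
\[
U^\lambda(X)\ge U(Y)+\ps{\nabla U(Y)}{X-Y}-\lambda\|\nabla g(Y)\|^2/2 .
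\]
Taking expectations and adding the two inequalities yields $-\log Z_\lambda\ge-\log Z_0-\lambda\II/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, a) and b)]
An eikonal $g$ has $\bb=0$ and $\II=G^2$, so the three cases are exclusive and exhaustive. Since $g$ is not constant, $Z_\lambda>Z_0$ by \eqref{eq:HJ}. The probability density $\nu_\lambda=(\e^{-U^\lambda}-\e^{-U})/(Z_\lambda-Z_0)$ satisfies
\begin{equation}\label{eq:mix}
\pi^\lambda-\pi=(1-Z_0/Z_\lambda)(\nu_\lambda-\pi).
\end{equation}
By \eqref{eq:HJ}, almost everywhere on $\K$,
\begin{equation}\label{eq:pt}
(\e^{-U^\lambda}-\e^{-U})/(\lambda Z_0)\to\tfrac12\|\nabla g\|^2\pi .
\end{equation}

a) Here $g$ is not Lipschitz, so Lemma \ref{lem:Z} applies. Fatou's lemma gives $\Psi(\lambda)/\lambda\to\infty$, and dominated convergence gives $\Psi(\lambda)/\sqrt\lambda\to\sqrt{\uppi/2}\,\bb$. Thus $1-Z_0/Z_\lambda\sim\Psi(\lambda)$, and $\nu_\lambda\to0$ almost everywhere on $\K$ by \eqref{eq:pt}. It follows that $\tv{\nu_\lambda-\pi}=2\int(\pi-\nu_\lambda)_+\dd x\to2$, and \eqref{eq:mix} gives the result.

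b) The left side of \eqref{eq:pt} is non-negative on $\R^d$, and by Lemma \ref{lem:fisher} its integral is at most $\II/2+o(1)$. By Scheff\'e's lemma it converges in $L^1(\R^d)$ to $\frac12\|\nabla g\|^2\pi\mathbf 1_\K$. Consequently $(\pi^\lambda-\pi)/\lambda\to\frac12(\|\nabla g\|^2-\II)\pi$ in $L^1(\R^d)$.

Suppose that this limit is zero. Then $\|\nabla g\|$ is constant almost everywhere on $\K$, so $g$ is Lipschitz on $\K$. By lower semicontinuity $g$ is finite on $\partial\K$. Now $\bb=0$ forces $\Hs^{d-1}(\partial\K)=0$, hence $\K=\R^d$. Since $g$ is not constant it is eikonal, which is excluded in this case.
\end{proof}

\section{Proof of Theorem \ref{th:main}, case c), and of Corollary \ref{cor:spec}}\label{app:B}
Let $g$ be eikonal with slope $G$. By \cite[Theorems 25.5 and 25.6]{Roc}, every $\partial g(y)$ is the convex hull of a closed set of vectors of norm $G$. Therefore $y\in\Sigma$ if and only if $\partial g(y)$ contains a vector of norm less than $G$. Define
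\[
\Omega_s=\{x:\ \|p_s(x)\|<G\},\qquad T=\prox_g^1,\qquad T_s(z)=T(z)+sp_1(z).
\]
The sets $\Omega_s$ are open and non-decreasing in $s$. As $g$ is bounded below, \eqref{eq:HJ} shows that $\Omega_s\ne\emptyset$ for large $s$, so $\Sigma\neq\emptyset$. By \eqref{eq:graph}, $T^{-1}(y)=y+\partial g(y)$ and $T(\Omega_1)=\Sigma$. Also $T_s$ is a Lipschitz bijection from $\Omega_1$ onto $\Omega_s$, and $p_s\circ T_s=p_1$.

\begin{lemma}\label{lem:cv}
There are functions $J_s\ge0$ on $\Omega_1$, continuous and non-decreasing in $s\ge0$, with $J_1=1$, such that for every Borel $h\ge0$ and $s>0$,
\begin{align}
\int_{\Omega_s}h(x,p_s(x))\dd x&=s^k\int_{\Omega_1}h(T_s(z),p_1(z))J_s(z)\dd z,\label{eq:cv}\\
\int_{\Omega_1}h(T(z),p_1(z))J_0(z)\dd z&=\int_\Sigma\int_{\partial g(y)}\mathbf 1_{\|p\|<G}\,h(y,p)\dd\Hs^k(p)\dd\Hs^{d-k}(y).\label{eq:co}
\end{align}
\end{lemma}
\begin{proof}
For $y\in\Sigma$ the convex set $T^{-1}(y)$ has dimension at least $k$. Its projection on some $k$ coordinates has non-empty interior. Hence it meets one of the countably many affine subspaces obtained by giving rational values to $k$ coordinates. Applying $T$, we see that $\Sigma$ is covered by countably many Lipschitz images of $\R^{d-k}$.

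If $P$ is a projection on $d-k+1$ coordinates, then $PT(\Omega_1)$ is a null set of $\R^{d-k+1}$. By the coarea formula the Jacobian of $PT$ vanishes almost everywhere on $\Omega_1$. So $DT$ has rank at most $d-k$ almost everywhere on $\Omega_1$.

The matrix $DT=\mathrm{Id}-\nabla^2g^1$ is almost everywhere symmetric, with eigenvalues $1\ge a_1\ge\dots\ge a_d\ge0$. We have just shown that the last $k$ vanish on $\Omega_1$. There,
\[
\det DT_s=s^kJ_s,\qquad J_s=\prod_{i=1}^{d-k}\{a_i+s(1-a_i)\}.
\]
The area formula gives \eqref{eq:cv}. Since $J_0$ is the $(d-k)$-dimensional Jacobian of $T$, \eqref{eq:co} is the coarea formula for a Lipschitz map into a countably rectifiable set \cite[Theorem 3.2.22]{Fed}. For $k=d$ it is simply a sum over the countable set $\Sigma$.
\end{proof}

The next lemma shows that a single subdifferential of dimension $k$ forces a contribution of order $s^k$. This is what excludes intermediate rates.

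\begin{lemma}\label{lem:prop}
There are $\delta,c,R>0$ such that, for all small $s>0$,
\[
\Vol\{x\in\Ball(0,R):\ \|p_s(x)\|\le G-\delta\}\ge cs^k .
\]
\end{lemma}
\begin{proof}
After a translation, $\dim\partial g(0)=k$. Let $q$ lie in the relative interior of $\partial g(0)$, and let $E$ be the linear span of $\partial g(0)-q$. Strict convexity of the ball gives $\|q\|<G$; put $\delta=(G-\|q\|)/3$. For some $\rho>0$,
\[
g(a+b)\ge g(0)+\ps q{a+b}+\rho\|a\|\qquad(a\in E,\ b\in E^\perp).
\]
Fix $b\in E^\perp$ and consider $u(a)=g^s(a+b)-g(0)-\ps q{a+b}$ on $E$. By \eqref{eq:HJ}, $u(a)\ge\rho\|a\|-sG^2/2$ and $u(0)\le2G\|b\|$. So $u$ has a minimiser $a_b$, and $\rho\|a_b\|\le2G\|b\|+sG^2/2$.

The vector $p=p_s(a_b+b)$ satisfies $p-q\in E^\perp$, and $p\in\partial g(y)$ for some $y$ with $\|y\|\le\|a_b+b\|+sG$. By upper semicontinuity of $\partial g$, there is $r_0>0$ such that $p$ is within $\delta$ of $\partial g(0)$ whenever $s,\|b\|\le r_0$. Since $\partial g(0)\subset q+E$, this implies $\|p-q\|\le\delta$.

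As $p_s$ is $s^{-1}$-Lipschitz, $\|p_s(a+b)\|\le\|q\|+2\delta=G-\delta$ for all $a\in E$ with $\|a-a_b\|\le\delta s$. Integrating over $\|b\|\le r_0$ by Fubini's theorem concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, c)]
By \eqref{eq:HJ}, $\pi^\lambda\propto\pi\e^{-D_\lambda}$, where
\begin{equation}\label{eq:D}
D_\lambda=\frac12\int_0^\lambda(G^2-\|p_s\|^2)\dd s .
\end{equation}
This function takes values in $[0,\lambda G^2/2]$ and vanishes outside $\Omega_\lambda$. Let $M$ be the double integral in the statement. For $s\le1$ we have $J_s\le1$ and $\|T_s(z)-z\|\le G$, and $\pi$ is continuous with exponential decay. Lemma \ref{lem:cv} and dominated convergence therefore give
\[
s^{-k}\,\pi(G^2-\|p_s\|^2)\to M<\infty,\qquad \pi(\Omega_s)=O(s^k).
\]
By Lemma \ref{lem:prop}, $M>0$. Hence $2\pi(D_\lambda)\sim M\lambda^{k+1}/(k+1)$.

Put $W=1-\e^{-D_\lambda}$ and $w=\pi(W)$, so that $w\sim\pi(D_\lambda)$ and $\pi^\lambda-\pi=(w-W)\pi/(1-w)$. Then $\Er(\lambda)=2\pi((w-W)_+)/(1-w)$. Since
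\[
w\{1-\pi(\Omega_\lambda)\}\le\pi((w-W)_+)\le w,
\]
we obtain $\Er(\lambda)\sim2\pi(D_\lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spec}]
Theorem \ref{th:main} excludes all other values. The order $k+1$ is attained by $f=\|x\|^2/2$ and $g=\|(x_1,\dots,x_k)\|$, and the order $1/2$ by the uniform law on a ball. For $0<\alpha\le1$, take $f=0$ and
\[
g(x)=x_1-\alpha\log x_1+\sum_{i\ge2}|x_i|\quad\text{if }x_1>0,\qquad g(x)=+\infty\quad\text{otherwise}.
\]
Then $\bb=0$, and $\pi(\|\nabla g\|>u)\asymp u^{-1-\alpha}$ as $u\to\infty$. So $\Psi(\lambda)\asymp\lambda^{(1+\alpha)/2}$ for $\alpha<1$, and $\Psi(\lambda)\asymp\lambda\log(1/\lambda)$ for $\alpha=1$. This gives every order in $(1/2,1]$.

Suppose now that the order is $d+1$. Then $g$ is eikonal with $k=d$, and $\Sigma$ is countable by the proof of Lemma \ref{lem:cv}. The continuous map $T$ is thus locally constant on the open set $\Omega_1$. Fix $x_0\in\Sigma$ and let $O=\{p:\|p\|<G\}$. If $p\in\partial g(x_0)\cap O$, then $x_0+p\in\Omega_1$, so $T=x_0$ near $x_0+p$ and $\partial g(x_0)$ contains a neighbourhood of $p$. The set $\partial g(x_0)\cap O$ is therefore non-empty, open and closed in $O$, and so equals $O$. Hence $g(x)\ge g(x_0)+G\|x-x_0\|$, with equality because $g$ is $G$-Lipschitz. The converse is immediate.
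\end{proof}

\section{Proof of the non-asymptotic bounds}\label{app:C}
If $D\ge0$ and $\mu\propto\pi\e^{-D}$ is a probability density, then $\mu\ge\pi\e^{-D}$. Consequently
\begin{equation}\label{eq:tilt}
\tv{\mu-\pi}=2\int(\pi-\mu)_+\dd x\le2\pi(D).
\end{equation}

\begin{lemma}\label{lem:exp}
Assume \textbf{H}1 and that $g$ is $G$-Lipschitz. Then $\pi(\e^{r\|\nabla U\|})\le\e^{r\Lambda}$ for $0\le r\le d/\Lambda$. In particular $\pi(\|\nabla U\|)\le\Lambda$.
\end{lemma}
\begin{proof}
Let $M(r)=\pi(\e^{r\|\nabla f\|})$ and $v=\e^{r\|\nabla f\|}\nabla f$. By \eqref{eq:self} and the lower bound on $g$, we have $(1+\|\nabla f\|^2)\e^{r\|\nabla f\|}\le C_r\e^{U/2}$. So $M$ is finite, and integration by parts gives $\pi(\ps v{\nabla U})=\pi(\Div v)$. Almost everywhere,
\begin{align*}
\ps v{\nabla U}&\ge\e^{r\|\nabla f\|}(\|\nabla f\|^2-G\|\nabla f\|),\\
\Div v&\le\e^{r\|\nabla f\|}(dL_f+rL_f\|\nabla f\|).
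\end{align*}
With $m=M'/M$ we get $m^2\le M''/M\le(G+rL_f)m+dL_f$, hence $m\le G+rL_f+\sqrt{dL_f}$. Integrating in $r$ and using $\|\nabla U\|\le\|\nabla f\|+G$,
\[
\log\pi(\e^{r\|\nabla U\|})\le r\big(2G+\sqrt{dL_f}+rL_f/2\big).
\]
For $r\le d/\Lambda$ we have $rL_f\le\sqrt{dL_f}/2$, which gives the first claim. The second follows by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nonas}]
a) We may assume $\II<\infty$. By \eqref{eq:mix} and Lemma \ref{lem:fisher}, $\Er(\lambda)\le2(1-Z_0/Z_\lambda)\le2\log(Z_\lambda/Z_0)\le\lambda\II$.

b) Let $t=k/(G\Lambda)$ and $s\le t$. We apply \eqref{eq:cv} at $s$, use $J_s\le J_t$, and apply \eqref{eq:cv} again at $t$. This gives
\[
\pi(\Omega_s)\le\Big(\frac st\Big)^k\int_{\Omega_t}\pi\big(x-(t-s)p_t(x)\big)\dd x\le\Big(\frac st\Big)^k\pi\big(\e^{tG\|\nabla U\|}\big)\le\Big(\frac{\e s}t\Big)^k .
\]
The second inequality uses the convexity of $U$, and the third uses Lemma \ref{lem:exp}. The final bound is trivially true for $s>t$. By \eqref{eq:D} and \eqref{eq:tilt}, $\Er(\lambda)\le G^2\int_0^\lambda\pi(\Omega_s)\dd s$, and the result follows.
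\end{proof}

\begin{proof}[Proof of the upper bound in Proposition \ref{pr:huber}]
We have $\|\nabla\phi^s(z)\|=\min(\beta,\|z\|/s)$. Applying \eqref{eq:HJ} to each term and then \eqref{eq:tilt},
\[
\tv{\tilde\pi^\lambda-\pi}\le\beta^2\sum_{i=1}^N\int_0^\lambda\pi(\|B_ix\|<s\beta)\dd s .
\]
Let $P$ be the orthogonal projection on the row space of $B_i$, so that $\|B_ix\|\ge\|Px\|$. Let $\varrho$ be the conditional density of $Px$ given $x-Px$. It satisfies \textbf{H}1 in dimension $j$, and its non-smooth part is $\Gamma$-Lipschitz because $g$ is a seminorm. Put $r=j/\{2(\Gamma+\sqrt{jL_f})\}$. By log-concavity and Lemma \ref{lem:exp}, for every point $a$ of the row space,
\[
\varrho(a)\Vol(\Ball(a,r))\le\int_{\Ball(a,r)}\varrho\,\e^{r\|\nabla\log\varrho\|}\le\e^j ,
\]
where balls and volumes are $j$-dimensional. Hence $\pi(\|Px\|<s\beta)\le(\e s\beta/r)^j$. It remains to integrate in $s$ and sum over $i$.
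\end{proof}

\section{Proof of Theorem \ref{th:opt}}\label{app:D}
We first bound from below the cost of rounding a set of kinks.

\begin{lemma}\label{lem:kink}
Assume \textbf{H}1 and that $g$ is $G$-Lipschitz. Let $S$ be a bounded set and $\delta,c>0$. Suppose that $\operatorname{diam}\partial g(y)\ge\delta$ for all $y\in S$, and that $\Vol(S+\Ball(0,\rho))\ge c\rho^j$ for all small $\rho$. Then $\liminf\Er^\star(\lambda)/\lambda^{j+1}>0$.
\end{lemma}
\begin{proof}
Let $\mu=\e^{-V}\in\mathcal S_L$ with $L$ large, and put
\[
\eta=\delta/\sqrt d,\qquad t=\eta/(4L),\qquad \rho=\eta t/(16G).
\]
Write $\Delta_iu(x)=u(x+te_i)+u(x-te_i)-2u(x)$. For $y\in S$, two subgradients at $y$ differ by at least $\eta$ in some coordinate $i$, so $\Delta_ig(y)\ge\eta t$. Also $\Delta_if\ge0$ and $\Delta_iV\le Lt^2$. The function $w=\log(\mu/\pi)$ therefore satisfies
\[
\Delta_iw(x)\ge\eta t-4G\rho-Lt^2=\eta t/2\qquad(x\in\Ball(y,\rho)).
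\]
So for each $x\in S+\Ball(0,\rho)$, we have $|w|\ge\eta t/8$ at one of the $2d+1$ points $x$, $x\pm te_1,\dots,x\pm te_d$. Thus $|w|\ge\eta t/8$ on a subset of a fixed ball, of volume at least $c\rho^j/(2d+1)$. On this subset $|\mu-\pi|=\pi|\e^w-1|\ge c't$, and so $\tv{\mu-\pi}\ge c''L^{-j-1}$, uniformly in $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:opt}]
a) We are in case a) of Theorem \ref{th:main}. If the claim fails, we can choose
\[
1/2\le\ord(\Er)<a_0<a_1<a<\min(1,\ord(\Er^\star)).
\]
For all large $L$ there is then $\mu\in\mathcal S_L$ with $\tv{\mu-\pi}\le\varepsilon$, where $\varepsilon=L^{-a}$. Let $q=\log(1/\varepsilon)>1$ and $\|v\|^2\le2/(qL)$. By the definition of $\mathcal S_L$,
\[
\mu(x)\le\e^{L(q-1)\|v\|^2/2}\,\mu(x-(q-1)v)^{1/q}\,\mu(x+v)^{1-1/q}.
\]
H\"older's inequality gives $\mu(\mathsf A)\le\e\,\mu(\mathsf A+v)^{1-1/q}$ for every Borel set $\mathsf A$. We apply this to
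\[
\mathsf A_v=\{x\in\K:\ U(x+v)\ge U(x)+3\}.
\]
With $m=\pi(\mathsf A_v)$ we have $\pi(\mathsf A_v+v)\le\e^{-3}m$, and so
\[
m-\varepsilon\le\e\,(\e^{-3}m+\varepsilon)^{1-1/q}\le\e^2(\e^{-3}m+\varepsilon).
\]
Hence $m\le14\varepsilon$. Choosing $L$ with $aL\log L=2/\|v\|^2$, we find
\begin{equation}\label{eq:Av}
\pi(\mathsf A_v)=O(\|v\|^{2a_1})\qquad(v\to0).
\end{equation}

By convexity, $\{\pm\partial_iU\ge3/t\}\subset\mathsf A_{\pm te_i}$. So \eqref{eq:Av} gives $\pi(\|\nabla U\|>u)=O(u^{-2a_1})$ as $u\to\infty$. Since $\nabla f$ has moments of all orders, $\pi(\|\nabla g\|^{2a_0})<\infty$.

Next we show that $\bb=0$. At $\Hs^{d-1}$-almost every $y\in\partial\K$ there is a unique outer normal $\mathsf n(y)$. For a unit vector $u$, let $S_u$ be the set of such points with $\ps{\mathsf n(y)}u>0$. The map $(y,\tau)\mapsto y-\tau u$ is injective on $S_u\times(0,t)$, with Jacobian $\ps{\mathsf n}u$. Every point $x$ of its image has $x+tu\notin\overline\K$. Therefore
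\[
\pi(\mathsf A_{tu})\ge\int_{S_u}\ps{\mathsf n(y)}u\int_0^t\pi(y-\tau u)\dd\tau\dd\Hs^{d-1}(y).
\]
For $y\in S_u$ and small $\tau$ we have $y-\tau u\in\K$, so $\pi(y-\tau u)\to\pi(y)$ by \cite[Theorem 7.5]{Roc}. Divide by $t$, apply Fatou's lemma and sum over $u=\pm e_i$. This gives $\bb\le\liminf_{t\downarrow0}t^{-1}\sum_u\pi(\mathsf A_{tu})$, which is zero by \eqref{eq:Av}.

Finally $\psi(t)\le2t^{2a_0}$, so $\Er(\lambda)\sim2\Psi(\lambda)=O(\lambda^{a_0})$. This contradicts the choice of $a_0$.

b) By Theorem \ref{th:main}, $g$ is eikonal and $\Er(\lambda)\asymp\lambda^{k+1}$. With $\delta$ and $R$ from Lemma \ref{lem:prop}, let
\[
S=\{y\in\Ball(0,R+1):\ \partial g(y)\cap\Ball(0,G-\delta)\ne\emptyset\}.
\]
Every subdifferential contains a vector of norm $G$, so $\operatorname{diam}\partial g(y)\ge\delta$ on $S$. For small $s$, the set in Lemma \ref{lem:prop} is contained in $S+\Ball(0,sG)$. Lemma \ref{lem:kink} with $j=k$ gives the result.

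c) Let $g_t(x)=\mathbb E[g(x+\sqrt tZ)]$ with $Z$ standard Gaussian. Then $g_t$ is convex, $g_t\ge g$ and $\|\nabla g_t\|\le G$. For a unit vector $u$,
\[
\ps u{\nabla^2g_t(x)u}=t^{-1/2}\,\mathbb E\big[\ps{\nabla g(x+\sqrt tZ)}u\ps Zu\big]\le G/\sqrt t .
\]
Take $t=\lambda^2G^2$ and $\mu\propto\e^{-f-g_t}$, whose potential has the required smoothness. By \eqref{eq:tilt}, the heat equation, integration by parts and Lemma \ref{lem:exp},
\[
\tv{\mu-\pi}\le\int_0^t\pi(\operatorname{tr}\nabla^2g_\tau)\dd\tau=\int_0^t\pi(\ps{\nabla g_\tau}{\nabla U})\dd\tau\le\lambda^2G^3\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[End of the proof of Proposition \ref{pr:huber}]
The gradient of $\tilde g^\lambda$ is $C/\lambda$-Lipschitz, so the upper bound gives $\Er^\star(\lambda)=O(\lambda^{j+1})$. The subspace $\ker B_1$ has codimension $j$, and $\operatorname{diam}\partial g\ge2\beta$ on it. Lemma \ref{lem:kink} with $S=\ker B_1\cap\Ball(0,1)$ gives the matching lower bound.
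\end{proof}

\end{document}
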